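\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{Def}{Definition}
\newtheorem{Prop}{Proposition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Coro}{Corollary}
\newcommand{\ld}{\lambda}
\newcommand{\NN}{\mathscr{N}}
\newcommand{\ev}[1]{\langle #1\rangle}

\begin{document}
\title{Optimal Tolerances in Similarity-Based Supervisory Control Under Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Similarity-based supervisory control asks for a closed-loop language within a given discounted Hausdorff distance of a specification. We determine which real numbers occur as the least achievable distance, for finite plants, prefix closed regular specifications, and rational event metrics. Under full observation, they are the rationals in $[0,1]$. Under partial observation, they are exactly the numbers in $[0,1]$ that can be approximated to within $2^{-n}$ by the least output of a nondeterministic machine running in time $2^{O(n)}$. When the event set and metric are part of the input, achievability of the distance $1/4$ is undecidable, even if one event is both the only controllable and the only unobservable event. We also give a six-state plant whose least achievable distance under the discrete metric is transcendental.
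\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} the supervisory control theory of Ramadge and Wonham \cite{RW87}, a discrete event system (DES) is made to follow a specification by disabling some of its events. When certain events are hidden from the supervisor, a prefix closed specification can be met exactly if and only if it is controllable and observable \cite{LW88}. For finite automata this can be tested in polynomial time \cite{T89}. One can also decide whether some closed-loop language lies between two prefix closed regular bounds (see \cite{LW88,M17}).

Cao and Ying \cite{CY06} proposed another way of relaxing the objective. They placed a metric on the events, extended it to strings by a discounted sum, and compared languages by the resulting Hausdorff distance. A specification is $\ld$-controllable if some controllable language is within distance $\ld$ of it. They characterized this property, gave an algorithm for finite specifications, and proved that Pareto optimal realizations exist for prefix closed $\ld$-controllable specifications. Among the matters they left open are an algorithm for infinite languages and the treatment of partial observation.

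In this paper, we ask how far the theory can be carried in these two directions together. We study the \emph{optimal tolerance}, that is, the least distance from the specification that a supervisor can achieve. The plant is always finite, the specification is regular and prefix closed, and the event metric is rational. Under full observation the optimal tolerance is rational. Under partial observation it can still be approximated in a crude way: to obtain $n$ binary digits, one guesses the decisions of a supervisor on all observations shorter than $n$, evaluates the guess, and takes the least result.

Our main theorem says that this crude procedure is the only restriction on the value. Every number in $[0,1]$ that can be approximated by minimizing over an exponential-time guess is \emph{exactly} the optimal tolerance of some instance, whose event set and metric depend on the number. For instance, $1/\pi$ and $\sqrt2-1$ are optimal tolerances. The construction also shows that the two extensions above cannot be combined in a decision algorithm, and that a rational tolerance may be achievable only by noncomputable supervisors.

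Undecidability is familiar in decentralized control \cite{T04}, in synthesis from properties that relate several executions \cite{FHLST18}, and for constraint problems on automatic structures \cite{CM26}. Our encoding of computations by local constraints belongs to this tradition. Here, however, there is a single supervisor, and violating a constraint after $n$ events costs only $O(2^{-n})$. Such a penalty is effective only if the distance already incurred agrees with the optimum to about $n$ digits, and a finite plant cannot store those digits. We therefore let the supervisor supply the digits together with certificates for them. The digits certified at one level are accurate enough to enforce the constraints of the next.

The form of our theorem has precedents in other subjects. Ko \cite{K82} described the maxima of polynomial-time computable real functions by nondeterministic computation, and our class of numbers is an exponential-time analogue of his, with minima in place of maxima. Hochman and Meyerovitch \cite{HM10} characterized the entropies of multidimensional shifts of finite type, and Aharonov and Irani \cite{AI21} encoded hard problems in the digits of one ground energy density. Recent work on Hausdorff-type distances between languages \cite{FM26} compares two given languages and involves no supervisor. The similarity control problem of \cite{WZ26}, despite its name, concerns simulation relations rather than metrics.

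Section II fixes the notation. Section III introduces the optimal tolerance and derives the restrictions on its value. In Section IV, we prove the characterization and its algorithmic consequences. Section V works out a small example with a transcendental optimal tolerance, and Section VI lists some remaining questions.

\section{Preliminaries}
Let $E$ be a finite set of events. We write $\epsilon$ for the empty string, $l(s)$ for the length of $s\in E^*$, and $\overline{X}$ for the prefix closure of a language $X$. A plant is a finite deterministic automaton $G$ with a partial transition function, and $L(G)$ is the prefix closed language it generates. The set $E$ is split into controllable and uncontrollable events, $E_c$ and $E_{uc}$, and also into observable and unobservable events, $E_o$ and $E_{uo}$. The projection $P:E^*\rightarrow E_o^*$ erases the unobservable events.

A \emph{supervisor} is an arbitrary map $S:E_o^*\rightarrow 2^E$ all of whose values contain $E_{uc}$. The closed-loop language $L(S/G)$ contains $\epsilon$, and it contains $te$ if and only if $t\in L(S/G)$, $te\in L(G)$, and $e\in S(P(t))$. We write $L(S/M)$ when a prefix closed language $M$ takes the place of $L(G)$.

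Let $d$ be a metric on $E$ with values in $[0,1]$. As in \cite{CY06}, put $s_i=\epsilon$ for $i>l(s)$, let $d(\epsilon,\epsilon)=0$ and $d(e,\epsilon)=d(\epsilon,e)=1$ for $e\in E$, and define
$$d(s,t)=\sum_{i\geq1}2^{-i}d(s_i,t_i).$$
For nonempty languages $X$ and $Y$, set $d(s,Y)=\inf_{t\in Y}d(s,t)$ and
$$d(X,Y)=\max\Big\{\sup_{s\in X}d(s,Y),\ \sup_{t\in Y}d(t,X)\Big\}.$$

Let $s^{[n]}$ be the prefix of $s$ of length $\min\{n,l(s)\}$, and let $X^{[n]}=\{s^{[n]}:s\in X\}$. Then
\begin{equation}\label{Etr}
d(s^{[n]},t^{[n]})\leq d(s,t)\leq d(s^{[n]},t^{[n]})+2^{-n}.
\end{equation}
In particular, if $Y$ is nonempty and prefix closed, then $d(s,Y)$ is attained at a string of length at most $l(s)$. We use this fact repeatedly.

The following class of numbers will describe the optimal tolerances.

\begin{Def}\label{DN}
A real number $\alpha$ belongs to $\NN$ if there is a nondeterministic Turing machine such that, on every input $n\geq1$,

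1) each branch stops within $2^{O(n)}$ steps and either rejects or prints a rational number;

2) some branch prints a number, and the least number printed is within $2^{-n}$ of $\alpha$.
\end{Def}

The class $\NN$ contains every number that can be computed deterministically to precision $2^{-n}$ in time $2^{O(n)}$. This includes $1/\pi$ and all real algebraic numbers. If $\alpha\in\NN$ and $q>0$ and $r$ are rational, then $q\alpha+r\in\NN$, as one sees by increasing the input by a constant and transforming the outputs.

\section{Optimal Tolerance}
An \emph{instance} consists of an event set $E$ with subsets $E_c$ and $E_o$, a plant $G$, a nonempty prefix closed regular specification $K\subseteq L(G)$, and a metric $d$ on $E$ with rational values in $[0,1]$.

\begin{Def}
The specification $K$ is \emph{$\ld$-realizable} if $d(L(S/G),K)\leq\ld$ for some supervisor $S$. The \emph{optimal tolerance} of the instance is
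$$\ld^*=\inf_S d(L(S/G),K),$$
and a supervisor attaining this value is called \emph{optimal}.
\end{Def}

When $E_o=E$, $\ld$-realizability is the $\ld$-controllability of \cite{CY06}, because the prefix closure of a realization of $K$ is again a realization (see the proof of \cite[Remark 1]{CY06}). We first record what holds for every instance.

\begin{Prop}\label{Pup}
An optimal supervisor exists, and $\ld^*\in\NN\cap[0,1]$. Moreover, one can compute from the instance and $n$ a rational $\ld_n$ with $\ld_n\leq\ld^*\leq\ld_n+2^{-n}$.
\end{Prop}
\begin{IEEEproof}
Put $d_n(S)=d(L(S/G)^{[n]},K^{[n]})$. Taking infima and suprema in (\ref{Etr}) gives
$$d_n(S)\leq d(L(S/G),K)\leq d_n(S)+2^{-n}.$$
The number $d_n(S)$ depends only on the values of $S$ at observations shorter than $n$. Hence $S\mapsto d(L(S/G),K)$ is continuous on the space of supervisors, which is a product of finite sets and therefore compact. So the infimum is attained. For a fixed instance, a machine can guess the relevant values of $S$ and print $d_n(S)$ in time $2^{O(n)}$. Its least output $\ld_n=\min_Sd_n(S)$ satisfies the stated inequalities.
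\end{IEEEproof}

Much more is true under full observation. The next proof is a routine use of the bounded-gap technique for discounted sums \cite{BH14}. We rely on two standard facts \cite{Th90}: $\omega$-regular sets are closed under Boolean operations and projection, and every nonempty one contains an ultimately periodic word.

\begin{Prop}\label{Prat}\

1) If $X$ and $Y$ are nonempty prefix closed regular languages, then $\sup_{s\in X}d(s,Y)$ is rational. Hence so is $d(X,Y)$.

2) If $E_o=E$, then $\ld^*$ is rational.
\end{Prop}
\begin{IEEEproof}
Pad strings to infinite words, and represent $\ld\in[0,1]$ by any binary expansion $0.y_1y_2\cdots$. Let $m$ be a common denominator of the event distances. The inequality $d(s,t)\leq\ld$ says that $\sum_i2^{-i}z_i\leq0$, where $z_i=m(d(s_i,t_i)-y_i)$ is an integer in $[-m,m]$. Put $r_0=0$ and $r_i=2r_{i-1}+z_i$. Then $r_i$ differs by at most $m$ from $2^i$ times the whole sum, so the sum is positive if and only if some $r_i$ exceeds $m$. Once $r_i\leq-m$, all later values are at most $-m$. A finite automaton reading $s$, $t$, and $y$ in parallel can therefore check the inequality. The same device compares two binary expansions.

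Suppose now that the set of all expansions of the numbers in an interval $[\rho,1]$ is $\omega$-regular. Its members of least value form a nonempty $\omega$-regular set. Thus $\rho$ has an ultimately periodic expansion and is rational.

For 1), apply this to the condition that every $s\in X$ has some $t\in Y$ with $d(s,t)\leq\ld$.

For 2), we follow the idea of \cite[Theorem 1]{CY06}. Let $U_\ld$ consist of those $t\in L(G)$ such that $d(t',K)\leq\ld$ for all $t'\in\overline{\{t\}}E_{uc}^*\cap L(G)$. This language is prefix closed and controllable, and it contains every closed-loop language within distance $\ld$ of $K$. If nonempty, it is itself a closed-loop language. Hence $\ld\geq\ld^*$ if and only if every $s\in K$ has some $t\in U_\ld$ with $d(s,t)\leq\ld$. The relation $t'\in\overline{\{t\}}E_{uc}^*$ is recognized by an automaton reading $t$ and $t'$ in parallel, so this condition on the expansion of $\ld$ is $\omega$-regular.
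\end{IEEEproof}

\section{Realization of Prescribed Tolerances}
We can now state the main result. Its last part is the converse of the restriction on $\ld^*$ in Proposition \ref{Pup}.

\begin{Thm}\label{Tmain}\

1) The optimal tolerances of instances with $E_o=E$ form the set $\mathbb{Q}\cap[0,1]$.

2) The optimal tolerances of instances with $E_c=E_{uo}=\{\tau\}$, for a single event $\tau$, form the set $(\NN\cap[0,\frac12])\cup(\mathbb{Q}\cap[0,1])$.

3) The optimal tolerances of all instances form the set $\NN\cap[0,1]$. Each of these numbers occurs with one controllable event and at most two unobservable events.
\end{Thm}

The construction has three steps. In Step 1), we express nondeterministic computations as constraints on the labels of a tree. In Step 2), we build a plant in which a good supervisor must choose such labels, and pays for the digits they carry. In Step 3), we make the specification a sublanguage of the plant and shift the resulting value to the prescribed number.

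For Step 1), fix a finite alphabet $\Gamma$.

\begin{Def}
A \emph{labelling system} over $\Gamma$ consists of a finite nonempty address alphabet $A$, a finite set $C$ of at least two labels, a map $g:C\rightarrow\Gamma$, a nonempty prefix closed regular language $V\subseteq(A\times C)^*$, and a regular set of \emph{clauses}. A clause of level $m\geq1$ is a word $B_1\cdots B_mD$ with $B_i\subseteq A$ and $D\subseteq C$.

A \emph{labelling of depth} $n\leq\infty$ assigns a label $f(u)\in C$ to each nonempty $u\in A^*$ with $l(u)\leq n$. The \emph{history} of $u=a_1\cdots a_m$ is
$$h_f(u)=(a_1,f(a_1))(a_2,f(a_1a_2))\cdots(a_m,f(u)),$$
and $h_f(\epsilon)=\epsilon$. The labelling is \emph{legal} if all its histories lie in $V$ and, for each clause $B_1\cdots B_mD$ with $m\leq n$, some $u\in B_1\times\cdots\times B_m$ has $f(u)\in D$. It \emph{spells} a word $x$ of length $n$ if $g(f(u))=x_{l(u)}$ for every labelled $u$.
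\end{Def}

For $W\subseteq\Gamma^*$, a finite or infinite word is called a \emph{$W$-path} if all its nonempty finite prefixes belong to $W$.

\begin{Lem}\label{Llab}
Let $W\subseteq\Gamma^*$ be accepted in nondeterministic time $2^{O(n)}$. There is a labelling system such that

1) every legal labelling spells a $W$-path;

2) every infinite $W$-path is spelled by a legal labelling.

\noindent The system can be computed from the machine and its time bound.
\end{Lem}
\begin{IEEEproof}
We use a nondeterministic one-tape machine $Z$ with $N=2^{kn}$ cells, where $k\geq2$ is chosen below. Cells $0$ and $N-1$ hold end markers. For an input $x\in\Gamma^n$ with $n\geq1$, cell $2^{k(n-m)}$ holds $x_m$ for $1\leq m\leq n$, and the other cells are blank. Starting at cell $0$, the machine packs the input letters against the left marker in $O(nN)$ steps. It then runs a one-tape machine for the reversal of $W$, which uses $2^{O(n)}$ steps and cells. On acceptance, it returns to cell $0$ and stays there in an accepting state. Neither $Z$ nor the implied constants depend on $k$. We can therefore fix $k$ so that, for every $n\geq1$, we have $x\in W$ if and only if some computation is in the accepting state at time $N^2-1$.

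We describe a computation by the usual table \cite{P94}, with $N^2$ rows and $N$ columns. The symbol in the scanned cell also records the state and the transition to be used next. The \emph{window} of a cell consists of its symbol and those of its two neighbors in the row, with a dummy symbol beyond the markers. Given a correct first row and correct dummy symbols, an array of windows describes a computation if and only if two local rules hold. The horizontal rule says that adjacent windows in a row agree where they overlap. The vertical rule says that the middle symbol at $(i+1,j)$ can follow from the window at $(i,j)$.

Let $A=\{0,1\}^{2k}\times\{0,1\}^k$. An address $u\in A^n$ gives two bit strings, of lengths $2kn$ and $kn$. Read them as the reflected Gray codes of a row $i<N^2$ and a column $j<N$. This means that the $r$th binary digit of each number, counted from the most significant one, is the sum modulo $2$ of the first $r$ bits of its code. In this way $A^n$ is identified with the cells of the table. A finite automaton can decode an address while reading it, so both neighbor relations are recognized by automata reading two addresses in parallel. The Gray codes of consecutive numbers differ in one bit. Hence \emph{the addresses of neighboring cells differ in exactly one letter}.

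A label consists of a letter of $\Gamma$, a parity bit, and a window, and $g$ returns the letter. A word belongs to $V$ if each of its nonempty prefixes $(a_1,c_1)\cdots(a_n,c_n)$ satisfies the following conditions, where $(i,j)$ is the cell with address $a_1\cdots a_n$:
\begin{itemize}
\item the parity bit of $c_n$ equals $i+j$ modulo $2$;
\item the window of $c_n$ has the dummy symbol exactly where it extends beyond a marker;
\item if $i=0$, its middle symbol is correct for an initial configuration with input $g(c_1)\cdots g(c_n)$;
\item if $(i,j)=(N^2-1,0)$, its middle symbol carries the accepting state.
\end{itemize}
These conditions are regular. For the third, note that $j=2^{k(n-m)}$ precisely when the $m$th block of $k$ binary digits of $j$ is $0\cdots01$ and all other blocks are zero. The automaton can store $g(c_m)$ when it reads that block.

Call a pair $(c,c')$ horizontally or vertically \emph{compatible} if $g(c)=g(c')$ and the two windows obey the corresponding rule. Let $u\in A^n$ address $(i,j)$, and let $v\in A^n$ address $(i,j+1)$ or $(i+1,j)$. For every label $c$ whose parity bit is $i+j$ modulo $2$, include the clause
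$$\{u_1,v_1\}\cdots\{u_n,v_n\}D.$$
Here $D$ consists of the labels other than $c$ that have the same parity as $c$, and the labels $c'$ of opposite parity for which $(c,c')$ is compatible in the direction from $u$ to $v$. Since $D$ depends only on $c$ and the direction, the set of clauses is regular.

The product of the sets $\{u_m,v_m\}$ is just $\{u,v\}$. For a labelling with histories in $V$, the clause thus says that either $f(u)\neq c$ or $(c,f(v))$ is compatible. Together, the clauses say that neighbors have compatible labels. As the table is connected, a legal labelling carries a single letter $x_n$ on $A^n$, and its windows on $A^n$ describe an accepting computation for $x_1\cdots x_n$. This proves 1). For 2), label each $A^n$ according to an accepting computation for the prefix of length $n$.
\end{IEEEproof}

We turn to Step 2). Let $\nu:\Gamma\rightarrow\{0,1,2,3\}$, and put $[x]=\sum_i\nu(x_i)4^{-i}$ for a finite or infinite word $x$. Suppose that $\beta\in[0,1]$ and a language $W$ as in Lemma \ref{Llab} satisfy

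(W1) $[x]\geq\beta-3\cdot4^{-l(x)}$ for all $x\in W$;

(W2) $[x]=\beta$ for some infinite $W$-path $x$.

\noindent The inequality in (W1) also holds for $x=\epsilon$.

Take the labelling system of Lemma \ref{Llab}. Let $\Sigma=A\times C$ and $E_1=\Sigma\cup\{\#,\tau\}$, and let $E_2$ contain a new event $\ev{T}$ for each $T\subseteq E_1$. We abbreviate $\ev{\{e\}}$ to $\ev{e}$. The event $\tau$ is controllable and unobservable, and all other events are uncontrollable and observable. For $h=e_1\cdots e_n\in\Sigma^*$, write $\hat h=e_1\tau\cdots e_n\tau$. Define
$$M=\{\hat h,\ \hat he,\ \hat he\#,\ \hat he\#\tau,\ \hat h\#,\ \hat h\#\tau\ :\ h\in V,\ e\in\Sigma\}.$$
This language is regular and prefix closed. Informally, the plant proposes $e=(a,c)$ after the history $h$. The supervisor approves the label $c$ by enabling $\tau$ at the observation $he$, and denies it by enabling $\tau$ at $he\#$. If $he\in V$ and it does both, the string $\hat he\tau\#\tau$ becomes possible. We call the strings of the form $\hat h\#\tau$ \emph{conflicts}.

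For subsets $B_1,\ldots,B_m$ of $A$, put
$$\pi(B_1\cdots B_m)=\ev{B_1\times C}\ev{\tau}\cdots\ev{B_m\times C}\ev{\tau},$$
and define $\pi(u)$ for $u\in A^*$ by regarding letters as singletons. Let $J\subseteq E_2^*$ be the prefix closure of the following strings:

(J1) $\pi(u)\ev{\#}$, for $u\in A^*$;

(J2) $\pi(u)\ev{\{(a,c),(a,c')\}}\ev{\#}\ev{\tau}$, for $u\in A^*$, $a\in A$, and distinct $c,c'\in C$;

(J3) $\pi(B_1\cdots B_{m-1})\ev{B_m\times D}\ev{\tau}$, for each clause $B_1\cdots B_mD$.

\noindent The language $J$ is regular. We say that $t\in E_1^*$ \emph{matches} $s=\ev{T_1}\cdots\ev{T_m}$ if $l(t)=m$ and $t_i\in T_i$ for all $i$. By (J1) and (J2), every string of $M$ that is not a conflict matches some string of $J$. A conflict matches none, since in $J$ an event $\ev{T}$ with $\#\in T$ can occupy an odd position only at the end of a string.

Set $\eta=1/150$. Give the events of $E_1$ the weights $\gamma(a,c)=\nu(g(c))/2$ and $\gamma(\#)=\gamma(\tau)=0$, and put $w(t)=\sum_{i\leq l(t)}2^{-i}\gamma(t_i)$. Then
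\begin{equation}\label{Ew}
w(\hat h)=[g(c_1)\cdots g(c_n)]\quad\mbox{for }h=(a_1,c_1)\cdots(a_n,c_n).
\end{equation}
Let distinct events in the same set $E_1$ or $E_2$ have distance $2/3$, and for $e\in E_1$ let
$$d(e,\ev{T})=\left\{\begin{array}{ll}\frac13+\eta\gamma(e),&\mbox{if }e\in T\\ 1,&\mbox{otherwise.}\end{array}\right.$$
All distances between $E_1$ and $E_2$ lie in $[\frac13,1]$, so the triangle inequality holds.

\begin{Lem}\label{Lcost}
Let $t\in E_1^*$ and $s\in E_2^*$.

1) We have $d(t,s)\geq\frac13(1-2^{-l(t)})+\eta w(t)$, with equality if $t$ matches $s$.

2) If $t$ does not match $s$, then $t$ has a prefix $t'$ with $l(t')<\max\{l(s),l(t)\}$ such that
$$d(t,s)\geq\tfrac13+\eta w(t')+\tfrac16\,2^{-l(t')}.$$
\end{Lem}
\begin{IEEEproof}
Each position $i\leq l(t)$ contributes at least $2^{-i}(\frac13+\eta\gamma(t_i))$, and exactly this amount when $t$ matches $s$. This gives 1). For 2), let $t'$ be the longest prefix of $t$ that matches a prefix of $s$, and put $m=l(t')$. At position $m+1$, either exactly one of the strings has ended or their events do not match. Hence $d(t,s)\geq\frac13(1-2^{-m})+\eta w(t')+2^{-m-1}$, which is the stated bound.
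\end{IEEEproof}

The next proposition is the main part of the argument. Write $\kappa=\frac13+\eta\beta$.

\begin{Prop}\label{Pcore}
Under (W1) and (W2), $\min_Sd(L(S/M),J)=\kappa$. Moreover, an infinite $W$-path can be computed from any supervisor attaining this minimum.
\end{Prop}
\begin{IEEEproof}
We first construct a supervisor with distance at most $\kappa$. Let $f$ be a legal labelling that spells the path in (W2). Enable $\tau$ exactly at the observations $h_f(u)$ with $u\neq\epsilon$ and at the observations $h_f(u)(a,c)\#$ with $c\neq f(ua)$. The closed-loop language consists of the strings
$$\hat h,\quad\hat h\#,\quad\hat he,\quad\hat he\#,\quad\hat h(a,c)\#\tau,$$
where $h=h_f(u)$, $e\in\Sigma$, and $c\neq f(ua)$. None of these is a conflict, so each matches a string of $J$. Conversely, each string of $J$ is matched by one of them. This is clear for (J1). It holds for (J2) because one of $c,c'$ differs from $f(ua)$, and for (J3) because $f$ is legal. It then holds for their prefixes as well.

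If $t$ is one of the displayed strings and $l(h)=n$, then $l(t)\leq2n+3$, and $w(t)\leq\beta+\frac34\,4^{-n}$ by (\ref{Ew}). By 1) of Lemma \ref{Lcost}, the distance from $t$ to any string it matches is at most
$$\kappa-\tfrac1{24}\,4^{-n}+\tfrac34\,\eta\,4^{-n}<\kappa.$$
The Hausdorff distance is therefore at most $\kappa$.

Now let $S$ be any supervisor such that $L=L(S/M)$ satisfies $d(L,J)\leq\kappa$. We prove by induction on $n$ that there is a legal labelling $f$ of depth $n$ with
\begin{equation}\label{Eind}
\{h\in\Sigma^*:l(h)\leq n,\ \hat h\in L\}=\{h_f(u):l(u)\leq n\}.
\end{equation}
This is trivial for $n=0$. Assume it for $n$. By Lemma \ref{Llab}, $f$ spells a $W$-path $x_1\cdots x_n$.

Consider any $t'\in L$ with $l(t')\leq2n+3$. By the form of $M$, it begins with some $\hat h$ such that $m=l(h)\leq n$ and $l(t')\leq2m+3$. Using (\ref{Ew}), (\ref{Eind}), and (W1), we get
$$w(t')\geq[x_1\cdots x_m]\geq\beta-3\cdot4^{-m}\geq\beta-24\cdot2^{-l(t')}.$$
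Since $24\eta<\frac16$, part 2) of Lemma \ref{Lcost} now shows that $d(t,s)>\kappa$ whenever $t\in L$ and $s\in J$ have lengths at most $2n+4$ and $t$ does not match $s$. Recall that a nearest string in a prefix closed language can be chosen no longer than the given string. The assumption $d(L,J)\leq\kappa$ thus has two consequences:

(a) every string of $J$ of length at most $2n+4$ is matched by a string of $L$;

(b) $L$ contains no conflict of length at most $2n+4$.

Fix $u\in A^n$ and $a\in A$, and put $h=h_f(u)$. Applying (a) to $\pi(ua)$ and using (\ref{Eind}), we find a label $c$ with $\hat h(a,c)\tau\in L$. Suppose that a second label $c'$ has the same property. By (a), the corresponding string in (J2) is matched. After exchanging $c$ and $c'$ if necessary, this gives $\hat h(a,c)\#\tau\in L$, so $\tau\in S(h(a,c)\#)$. As $\#$ is uncontrollable, $L$ also contains $\hat h(a,c)\tau\#$, whose observation is again $h(a,c)\#$. Hence $L$ contains the conflict $\hat h(a,c)\tau\#\tau$, of length $2n+4$, contrary to (b).

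So $c$ is unique, and we set $f(ua)=c$. This extends (\ref{Eind}) to $n+1$. The new histories lie in $V$ because $L\subseteq M$, and the clauses of level $n+1$ hold by (a) applied to (J3). The induction is complete.

We have obtained a legal labelling of infinite depth. It spells an infinite $W$-path $x$, which can be computed from $S$ by finding the unique labels along the addresses $a,aa,aaa,\ldots$ for a fixed $a\in A$. Finally, apply 1) of Lemma \ref{Lcost} to a string $\hat h\in L$ with $l(h)=n$. By (W1),
$$d(L,J)\geq\tfrac13(1-4^{-n})+\eta(\beta-3\cdot4^{-n}).$$
Letting $n\rightarrow\infty$ gives $d(L,J)\geq\kappa$. Thus no supervisor achieves a smaller distance.
\end{IEEEproof}

The pair $M,J$ is not yet an instance, since $J\not\subseteq M$. Step 3) removes this defect with the help of the following identity.

\begin{Lem}\label{Lshift}
If $l(p)=l(q)=m$ and $X,Y$ are nonempty and prefix closed, then
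$$d(\overline{pX},\overline{qY})=d(p,q)+2^{-m}d(X,Y).$$
\end{Lem}
\begin{IEEEproof}
We have $d(ps,qt)=d(p,q)+2^{-m}d(s,t)$. A proper prefix of $q$ is no closer to $ps$ than $q$ is, so $d(ps,\overline{qY})=d(p,q)+2^{-m}d(s,Y)$. A proper prefix of $p$ is within $d(p,q)$ of the prefix of $q$ of the same length. The same statements hold with the two sides exchanged.
\end{IEEEproof}

\begin{Lem}\label{Lemb}
Assume (W1) and (W2). Let $m\geq1$ be an integer and $\theta\in(0,1)$ be rational.

1) If $\alpha=\theta/2+2^{-m}\kappa$ is at most $\frac12$, then $\alpha$ is the optimal tolerance of an instance with $E_c=E_{uo}=\{\tau\}$. The instance can be computed from $m$, $\theta$, $\nu$, and the labelling system. If $\alpha<\frac12$, an infinite $W$-path can be computed from any of its optimal supervisors.

2) If $m\geq2$, then $\frac12+\theta(\frac12-2^{-m})+2^{-m}\kappa$ is the optimal tolerance of an instance with $E_c=\{\tau\}$ and $E_{uo}=\{\tau,\mu\}$.
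\end{Lem}
\begin{IEEEproof}
1) Add uncontrollable observable events $y$ and $b$. Let $d(y,e)=\min\{1,\theta+d(\tau,e)\}$ for $e\in E_1\cup E_2$, and let $b$ have distance $1$ from every other event. This is still a metric. Put $p=y^m$ and $q=\tau y^{m-1}$, so that $d(p,q)=\theta/2$, and define
$$K=\overline{qJ},\qquad L(G)=\overline{pM\cup qJ\cup\tau b^*}.$$
If $\tau\in S(\epsilon)$, then $\tau b^*\subseteq L(S/G)$. Since $b$ does not occur in $K$, we have $d(\tau b^n,K)\geq\frac12-2^{-n-1}$, and so $d(L(S/G),K)\geq\frac12\geq\alpha$. If $\tau\notin S(\epsilon)$, then $L(S/G)=\overline{pL(S'/M)}$, where $S'(o)=S(po)$, and every supervisor $S'$ for $M$ arises in this way. The assertions follow from Lemma \ref{Lshift} and Proposition \ref{Pcore}.

2) Add instead uncontrollable events $y,z,b,\mu$, of which only $\mu$ is unobservable. Let $d(y,z)=\theta$, and let all other distances from a new event to a different event be $1$. Put $p=z^m$ and $q=\tau y^{m-1}$, so that $d(p,q)=\frac12+\theta(\frac12-2^{-m})$, and define
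$$K=\overline{qJ},\qquad L(G)=\overline{pM\cup qJ\cup\mu\tau b^*}.$$
If $\tau\in S(\epsilon)$, then $\mu\tau b^*\subseteq L(S/G)$ because $P(\mu)=\epsilon$. As $d(\mu\tau b^n,K)=1-2^{-n-2}$, such a supervisor has the largest possible distance, $1$. Otherwise $L(S/G)=\{\mu\}\cup\overline{pL(S'/M)}$ with $S'$ as above. The extra string $\mu$ does not affect the Hausdorff distance, since $d(\mu,K)=\frac12<d(p,q)$ and $d(s,\mu)\geq d(s,\epsilon)$ for all $s\in K$. Lemma \ref{Lshift} and Proposition \ref{Pcore} again give the value.
\end{IEEEproof}

\vspace{0.3cm}
{\it Proof of Theorem \ref{Tmain}:} Every rational $\alpha\in(0,1]$ is the optimal tolerance of the instance with $L(G)=a^*\cup b^*$, $K=a^*$, and $d(a,b)=\alpha$, where both events are uncontrollable and observable. The value $0$ occurs when $K=L(G)$. With Proposition \ref{Prat}, this proves 1). Adding an unused event $\tau$ at distance $1$ from the others gives the rational values in 2) and 3).

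We next show that every $\beta\in\NN\cap[0,1]$ admits a language $W$ satisfying (W1) and (W2). Let $\Gamma=\{0,1,2,3\}$, and let $\nu$ be the identity. Put a word $x$ of length $n\geq1$ in $W$ if the machine for $\beta$, on input $2n$, can print a number $r\leq[x]+2\cdot4^{-n}$. This language is accepted in nondeterministic time $2^{O(n)}$. Every printed number is at least $\beta-4^{-n}$, which gives (W1). If $x$ is an infinite base-$4$ expansion of $\beta$, then $[x_1\cdots x_n]\geq\beta-4^{-n}$, while some printed number is at most $\beta+4^{-n}$. So $x$ is a $W$-path, which gives (W2).

Let $\alpha\in\NN\cap(0,\frac12]$, and choose $m$ with $2^{-m}\leq\alpha$. As $\beta$ runs over $[0,1]$, the number
\begin{equation}\label{Eoff}
\alpha-2^{-m}(\tfrac13+\eta\beta)
\end{equation}
runs over a nondegenerate subinterval of $(0,\frac12)$. Choose $\beta$ so that (\ref{Eoff}) is rational, and write it as $\theta/2$. Then $\beta$ is obtained from $\alpha$ by an increasing rational affine map, so $\beta\in\NN$. Part 1) of Lemma \ref{Lemb} gives an instance with optimal tolerance $\alpha$.

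For $\alpha\in\NN\cap(\frac12,1)$, choose $m\geq2$ with $\frac12+2^{-m}\leq\alpha\leq1-2^{-m}$. Now (\ref{Eoff}) runs over a nondegenerate subinterval of $(\frac12,1-2^{-m})$. We again choose $\beta$ to make it rational, write it as $\frac12+\theta(\frac12-2^{-m})$, and apply 2) of Lemma \ref{Lemb}. Together with Proposition \ref{Pup}, this proves 3).

To finish 2), we must show that $\ld^*$ is rational if $E_c=E_{uo}=\{\tau\}$ and $\ld^*>\frac12$. Let $U=L(G)\cap E_{uc}^*$ and $\rho=\sup_{t\in U}d(t,K)$. Every closed-loop language contains $U$, so $\ld^*\geq\rho$. Consider the supervisor that enables $\tau$ at the empty observation if $\tau\in K$, and disables it in all other cases. The first event of any nonempty string of $K$ is then a string of the closed loop, so every string of $K$ is within $\frac12$ of the closed loop. A string of the closed loop either lies in $U$, or begins with $\tau\in K$ and is within $\frac12$ of $K$. Hence $\ld^*\leq\max\{\rho,\frac12\}$. It follows that $\ld^*=\rho$, which is rational by Proposition \ref{Prat}.\hfill$\blacksquare$

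\vspace{0.3cm}
The same construction limits what any extension of the algorithm in \cite{CY06} to partial observation can do.

\begin{Coro}\label{Cor}
The following hold for instances with $E_c=E_{uo}=\{\tau\}$.

1) Given an instance, including its event set and metric, it is undecidable whether $K$ is $\frac14$-realizable. More precisely, this problem is $\Pi^0_1$-complete.

2) There is an instance with $\ld^*=\frac14$ that has no computable optimal supervisor.

3) For every constant $c$, there is a fixed instance whose optimal tolerance cannot be computed deterministically to precision $2^{-n}$ in time $O(2^{cn})$.
\end{Coro}
\begin{IEEEproof}
We use 1) of Lemma \ref{Lemb} with $m=1$ and $\theta=\frac16$, which gives $\ld^*=\frac14+\beta/300$.

1) Given a Turing machine, let $\beta=2^{-j}$ if it halts at step $j$, and let $\beta=0$ if it never halts. Simulating $n$ steps determines $\beta$ to within $2^{-n}$, so a machine for the language $W$ in the proof of Theorem \ref{Tmain}, its time bound, and the instance can all be computed. The specification is $\frac14$-realizable exactly when the given machine never halts. For membership in $\Pi^0_1$, Proposition \ref{Pup} shows that $\frac14$-realizability is equivalent to $\ld_n\leq\frac14$ for all $n$.

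2) We use Kleene's classical tree without computable paths. Let $\Gamma=\{0,1\}$, $\nu=0$, and $\beta=0$. Put $x$ in $W$ if there is no $i\leq l(x)$ such that the $i$th Turing machine, on input $i$, outputs $x_i$ within $l(x)$ steps. This language is decidable in polynomial time. It has an infinite path, obtained by choosing each $x_i$ different from the output, if any, of the $i$th machine on $i$. Thus (W1) and (W2) hold. No infinite $W$-path is computable, so by Lemma \ref{Lemb} no optimal supervisor is computable.

3) By the time hierarchy theorem for unary languages, for any $c'$ there is a set $T$ of positive integers such that ``$n\in T$'' is decidable in time $2^{O(n)}$ but not in time $O(2^{c'n})$. Let $\beta=\sum_{n\in T}4^{-n}$, which lies in $\NN\cap[0,1]$. An approximation of $\ld^*$ to within $2^{-2n-11}$ gives $4^n\beta$ with error less than $\frac16$. The fractional part of $4^n\beta$ is at most $\frac13$, so rounding recovers its integer part, which is odd exactly when $n\in T$. It remains to take $c'$ sufficiently large in terms of $c$.
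\end{IEEEproof}

\section{Illustrative Example}
The instances above have large event sets and specially chosen metrics. A transcendental optimal tolerance, however, already occurs with three events and the discrete metric, in which distinct events have distance $1$.

Let $E=\{a,b,\mu\}$ and $E_c=E_o=\{a,b\}$. The plant $G$ has initial state $0$ and the transitions in Table 1.

\begin{center}
\begin{tabular}{c|cccccc}
\multicolumn{7}{c}{Table 1. Transitions of $G$.}\\
\hline
State&0&1&2&3&4&5\\
\hline
$a$&1&1&--&2&--&--\\
$b$&--&1&--&--&2&--\\
$\mu$&3&--&3&4&5&5\\
\hline
\end{tabular}
\end{center}

\noindent Thus $L(G)=\overline{a\{a,b\}^*\cup\{\mu a,\mu\mu b\}^*\mu^*}$. We take $K=a^*\cup\mu^*$. This language is controllable, so the optimal tolerance would be $0$ if $\mu$ were observable.

Let $\sigma$ be the substitution $0\mapsto01$, $1\mapsto001$, and let $\xi=010010101001\cdots$ be its infinite fixed point. Write $0.x$ for the number with binary digits $x$. We claim that
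$$\ld^*=0.\xi,$$
which is approximately $0.29133$ in decimal notation.

Define morphisms $\varphi$ and $\psi$ by $\varphi(0)=a$, $\varphi(1)=b$, $\psi(0)=\mu a$, and $\psi(1)=\mu\mu b$. For a finite binary word $x$, we have
$$d(\varphi(x),a^{l(x)})=0.x,\qquad d(\psi(x),\mu^*)=0.\sigma(x),\qquad P(\psi(x))=\varphi(x).$$
By the last identity, $\varphi(x)\in L(S/G)$ implies $\psi(x)\in L(S/G)$.

First consider the supervisor that, after observing $\varphi(\xi_1\cdots\xi_n)$, enables $\varphi(\xi_{n+1})$ and no other controllable event. Its closed loop consists of the prefixes of the strings $\varphi(x)$ and $\psi(x)\mu^j$, where $x$ is a prefix of $\xi$ and $j\geq0$. Since $\sigma(x)$ is also a prefix of $\xi$, all these strings are within $0.\xi$ of $K$. The closed loop contains $\mu^*$, and each $a^n$ is within $0.\xi$ of $\varphi(\xi_1\cdots\xi_n)$. Hence $\ld^*\leq0.\xi$.

Conversely, suppose that $d(L(S/G),K)<0.\xi$, and choose $n$ so that this distance is less than $0.\xi_1\cdots\xi_n$. Let $t$ be a nearest string to $a^n$ in $L(S/G)$, with $l(t)\leq n$. Then $d(t,a^n)=0.x$ for some $x\in\{0,1\}^n$ that is lexicographically smaller than $\xi_1\cdots\xi_n$. So for some word $r$, the word $x$ begins with $r0$ and $\xi$ begins with $r1$. As $d(t,a^n)<\frac12$, the string $t$ begins with $a$. It therefore lies in $a\{a,b\}^*$ and has the prefix $\varphi(r0)$. Consequently, $\psi(r0)\in L(S/G)$. This string has distance at least $\frac12$ from $a^*$. Its distance from $\mu^*$ is $0.\sigma(r)01$, which is at least $0.\xi$ because $\xi$ begins with $\sigma(r)001$. This contradiction proves the claim.

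The frequency of $1$ in $\sigma^n(0)$ tends to $\sqrt2-1$, so $\xi$ is not ultimately periodic and $\ld^*$ is irrational. Allouche and Zamboni \cite{AZ98} proved that a number whose binary expansion is a fixed point of a primitive substitution on $\{0,1\}$ is either rational or transcendental. Both letters occur in both images of $\sigma$, so $\sigma$ is primitive and $\ld^*$ is transcendental. By 1) of Proposition \ref{Prat}, no optimal closed-loop language is regular. Every optimal supervisor for this plant therefore needs infinitely many states.

\section{Conclusion and Discussion}
We have characterized the optimal tolerances of finite plants with prefix closed regular specifications and rational event metrics. Full observation gives the rationals in $[0,1]$, whereas partial observation gives every number permitted by exhaustive search over finite horizons. That search approximates the optimum to any precision, but exact feasibility is undecidable and optimal supervisors need not be computable.

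Several restricted cases are not settled here. Our construction lets the event set and metric vary, and we do not know which tolerances occur under the discrete metric alone. It also relies on an event that is both controllable and unobservable. Section V shows that the assumption $E_c\subseteq E_o$ does not restore rationality, but we have no description of all the values possible under that assumption. Finally, prefix closure was used both in the finite-horizon approximation and in the existence of an optimal supervisor, so nonblocking control calls for a separate analysis.

\end{document}
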